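\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfe}{{\boldsymbol e}}
\newcommand{\bfs}{{\boldsymbol s}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\sd}{\cS^A\bigtriangleup\cS^B}

\begin{document}

\title{Reconciling Similar Sets of Data with Identifiers:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gabrys and Farnoud studied the reconciliation of two sets of $n$-bit strings whose symmetric difference splits into at most $t$ blocks, each of size at most $h$ and Hamming diameter at most $\ell$, with the blocks identified by a set $I$ of coordinates known to both hosts. For $|I|<\lg n$, and under conditions on several field sizes, their scheme sends about $t^2n+2th(\ell+t)\lg n$ bits. We give a short proof of this result in which one Vandermonde system replaces the rank-metric argument. The field conditions disappear, and for $n\ge 8$ and $|I|\le\lg n$ the message has at most $tn+2th(\ell+1)\lg n$ bits.
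\end{abstract}

\section{Introduction}\label{sec:intro}

Let Host $A$ and Host $B$ hold sets $\cS^A$ and $\cS^B$ of $q$-ary strings of length $n$. In \textbf{\textit{set reconciliation}}, Host $A$ sends one message, as short as possible, from which Host $B$ must work out the symmetric difference $\sd$.

The case in which only the size of the difference is restricted is well understood. It was solved by polynomial interpolation in \cite{MTZ03} and related to error-correcting codes in \cite{KLT03}. In \cite{DORS08} the message is a BCH syndrome, and randomized schemes appear in \cite{EGUV11} and \cite{LXYZ26}. Other work exploits structure in the data: \cite{CKYYZ14} and \cite{MM18} reconcile points of a metric space approximately, and \cite{MM17} reconciles sets of sets.

We work in the model of Gabrys and Farnoud \cite{GF18}, which describes databases holding many versions of each document. The difference consists of at most $t$ blocks, each having at most $h$ strings at pairwise Hamming distance at most $\ell$. A known set $I$ of coordinates holds an identifier, which is constant on each block and differs between blocks. The main result of \cite{GF18} (Theorem~5, with the count in Claim~6) is an explicit scheme for binary strings that, for $|I|<\lg n$, sends approximately
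\begin{equation}\label{eq:old}
t^2n+2th(\ell+t)\lg n
\end{equation}
bits. It assumes certain inclusions between finite fields, and in particular that $(2^t-1)h\ell\lg n\le n$. Its decoder modifies $t$ syndromes until each comes from a vector of rank at most $t$, recovers those vectors by appeal to Gabidulin's theory of rank-metric codes \cite{Gab85}, and only then separates the blocks. We know of no other proof in the literature.

Our contribution is the observation that the blocks can be separated \emph{first}. If the term contributed by each string is weighted by the powers of its identifier, then a Vandermonde system returns the total contribution of every block, and one division per block finishes the decoding. No notion of rank is needed. The resulting scheme has no field conditions, applies whenever $q$ is a power of $2$, and lowers the leading term of \eqref{eq:old} from $t^2n$ to $tn$.

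The ingredients are not new. Finding the offsets within a block from syndromes, and then its center from a sum weighted by a $B_h$ sequence, is the one-block method of \cite[Section~IV]{GF18}. Our scheme reduces to that method when $t=1$ and $I=\emptyset$. Weights that depend on the identifier also occur in \cite[Section~V]{GF18}, where they are used after the rank-metric step. Applying Reed--Solomon checks to the checks of individual blocks is the idea of Wolf's tensor product codes \cite{Wolf65}.

Section~\ref{sec:model} fixes the model and recalls the BCH bound. Section~\ref{sec:bounds} states the result, and Section~\ref{sec:scheme} proves it. We close in Section~\ref{sec:conclude}. The appendix, on which the proof does not depend, shows that the same argument decodes the original message of \cite{GF18}.

\section{Model and Preliminaries}\label{sec:model}

The alphabet size $q=2^\kappa$ is fixed, $t,h,\ell$ are positive integers with $\ell\le n$, and $\lg$ is the logarithm to base $2$. We write $\wt$ for Hamming weight and use the convention $0^0=1$. Both hosts know a set $I\subseteq[n]$, as they must in \cite{GF18}, where the encoder depends on it. The restriction $\bfx_I$ of $\bfx\in\F_q^n$ to $I$ is the \textbf{\textit{identifier}} of $\bfx$.

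\begin{definition}\label{def:sets}
Let $\cS^A,\cS^B\subseteq\F_q^n$. Partition $\sd$ into nonempty \textbf{blocks}, two strings sharing a block exactly when they have the same identifier. We call $(\cS^A,\cS^B)$ \textbf{$(t,h,\ell)$-sets with respect to $I$} if
\begin{enumerate}
\item there are at most $t$ blocks,
\item every block has at most $h$ elements, and
\item $\wt(\bfx+\bfy)\le\ell$ whenever $\bfx$ and $\bfy$ share a block.
\end{enumerate}
\end{definition}

For $q=2$ this restates conditions 1)--4) of \cite[Section~V]{GF18}. Taking $t=1$ and $I=\emptyset$ gives the $(1,h,\ell)$-sets of \cite[Section~IV]{GF18}.

\begin{example}
Let $\cS^A=\{00000,00110,11010\}$, $\cS^B=\{00000,00111,11000\}$, and $I=\{1\}$. The blocks are $\{00110,00111\}$ and $\{11010,11000\}$, so these are $(2,2,1)$-sets with respect to $I$.
\end{example}

Recall that for distinct elements $a_1,\dots,a_v$ of a field, the Vandermonde matrix $(a_i^k)_{0\le k<v,\,1\le i\le v}$ is invertible. The BCH bound follows from this, and we include its standard proof. For $k\ge0$ and $a\in\F_{2^m}$, let
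\[
p_k(a)=(1,a,a^3,\dots,a^{2k-1})\in\F_2^{km+1},
\]
where the leading $1$ takes one bit and each of the $k$ odd powers takes $m$ bits.

\begin{lemma}\label{lem:bch}
The sum of $p_k$ over a nonempty set $X\subseteq\F_{2^m}$ with $|X|\le 2k+1$ is nonzero. Consequently, distinct sets of size at most $k$ have distinct sums.
\end{lemma}
\begin{proof}
Put $P_j=\sum_{a\in X}a^j$. If the sum is zero, then $P_j=0$ for $j=0$ and for odd $j<2k$. Since $P_{2j}=P_j^2$, the same holds for all $j\le2k$. The Vandermonde matrix of $X$ then annihilates the all-one vector, which is impossible. For the second statement, apply the first to the symmetric difference of the two sets.
\end{proof}

We also use the usual BCH decoder, in the following form: a set of at most $k$ nonzero elements of $\F_{2^m}$ can be computed from $P_1,P_3,\dots,P_{2k-1}$ deterministically, in time polynomial in $k$ and $m$ (\cite[Section~6.3]{DORS08}, with the root finding of \cite{Ber70}). If the set may contain $0$, the parity $P_0$ then tells whether it does.

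\section{Bounds on Information Exchange}\label{sec:bounds}

Let $H\in\F_q^{r\times n}$ be a parity check matrix of rank $r$ for a code correcting $\ell$ errors. Let $\cD_\ell$ be its syndrome decoder, so that
\begin{equation}\label{eq:dec}
\cD_\ell(H\bfe)=\bfe\qquad\text{whenever }\wt(\bfe)\le\ell .
\end{equation}

\begin{theorem}\label{th:main}
For every $I\subseteq[n]$ known to both hosts, there is an explicit deterministic scheme that reconciles all $(t,h,\ell)$-sets with respect to $I$ using one message of
\begin{equation}\label{eq:general}
t\cdot\max\bigl\{(n-r)\kappa,\ |I|\kappa,\ \lfloor h/2\rfloor r\kappa+1\bigr\}+th(|I|+r)\kappa+1
\end{equation}
bits. If $q=2$, $n\ge8$, and $|I|\le\lg n$, then $H$ can be chosen so that the message has at most
\begin{equation}\label{eq:new}
tn+2th(\ell+1)\lg n
\end{equation}
bits and each host runs in time polynomial in $n$, $t$, $h$, and the size of its set.
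\end{theorem}

The proof occupies Section~\ref{sec:scheme}. The bound \eqref{eq:new} equals \eqref{eq:old} at $t=1$ and is smaller for every $t>1$. The next claim shows that its leading term is essentially forced.

\begin{claim}\label{cl:lower}
If $t\le q^{|I|}$, then any deterministic scheme that reconciles all $(t,h,\ell)$-sets with respect to $I$ with one message of fixed length sends at least $t(n-|I|)\kappa$ bits.
\end{claim}
\begin{proof}
Fix $t$ identifiers, take $\cS^B=\emptyset$, and let $\cS^A$ consist of one string with each of these identifiers. The $q^{t(n-|I|)}$ choices of $\cS^A$ need different messages.
\end{proof}

Hence, for $q=2$ and $t\le2^{|I|}\le n$, the bound \eqref{eq:new} is optimal up to a factor $1+o(1)$ whenever $h\ell\lg n=o(n)$.

\section{Reconciling $(t,h,\ell)$-sets with Identifiers}\label{sec:scheme}

Call $(\bfx_I,H\bfx)\in\F_q^{|I|+r}$ the \textbf{\textit{label}} of $\bfx$. The message has two parts. The first reveals the labels of the strings in $\sd$, which determine each block up to a translation. The second reveals the translations.

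Fix $r$ coordinates at which the columns of $H$ are linearly independent, and let $\bar\bfx\in\F_q^{n-r}$ be $\bfx$ with these coordinates deleted. Then $\bfx\mapsto(H\bfx,\bar\bfx)$ is a linear bijection. We compute in a field $\F_{2^d}$ with $d\ge\kappa\max\{n-r,|I|\}$. The vectors $\bfx_I$ and $\bar\bfx$ are regarded as elements of this field by writing them in bits and padding with zeros. These identifications are injective and respect addition, which is all we need of them.

The scheme uses two maps,
\[
g:\F_q^{|I|+r}\to\F_2^u,\qquad b:\F_q^r\to\F_{2^d},
\]
both of which will come from Lemma~\ref{lem:bch}.

\begin{property}\label{pr:g}
Distinct sets of at most $th$ labels have distinct sums under $g$.
\end{property}

\begin{property}\label{pr:b}
The values of $b$ form a $B_h$ sequence: $\sum_{\bfs\in T}b(\bfs)\ne0$ for every $T\subseteq\F_q^r$ with $1\le|T|\le h$.
\end{property}

\subsection{Encoding}

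Host $A$ computes and sends the following $u+td$ bits.
\begin{enumerate}
\item The vector
\[
\bfw_1^A=\sum_{\bfx\in\cS^A}g(\bfx_I,H\bfx).
\]
\item For $k=0,\dots,t-1$, the field element
\[
w_{2,k}^A=\sum_{\bfx\in\cS^A}(\bfx_I)^k\cdot b(H\bfx)\cdot\bar\bfx .
\]
\end{enumerate}

\begin{claim}\label{cl:size}
There are maps with Properties~\ref{pr:g} and~\ref{pr:b} for which $u+td$ equals \eqref{eq:general}. If $q=2$, $n\ge8$, and $|I|\le\lg n$, then a BCH matrix $H$ makes this at most \eqref{eq:new}.
\end{claim}
\begin{proof}
Identify the labels with the field of order $2^{(|I|+r)\kappa}$ and let $g=p_{th}$, so that $u=th(|I|+r)\kappa+1$. Let $d$ be the maximum in \eqref{eq:general}. Identify $\F_q^r$ with $\F_{2^{r\kappa}}$ and let $b$ be $p_{\lfloor h/2\rfloor}$, padded to $d$ bits. Since $h\le2\lfloor h/2\rfloor+1$, Lemma~\ref{lem:bch} gives both properties.

For the second statement, let $m=\lceil\lg(n+1)\rceil$. Take as the columns of $H$ the vectors $(a,a^3,\dots,a^{2\ell-1})$ for $n$ distinct nonzero $a\in\F_{2^m}$, and discard redundant binary rows. The BCH decoder serves as $\cD_\ell$. As $n\ge 8$, we have $r\le\ell(\lg n+1)\le\frac43\ell\lg n$. Also $d\le n+hr/2$, so
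\[
u+td\le tn+\tfrac32thr+\bigl(th|I|+1\bigr)\le tn+2th\ell\lg n+2th\lg n.\qedhere
\]
\end{proof}

\subsection{Decoding}

Host $B$ encodes its own set in the same way and forms $\bfw_1=\bfw_1^A+\bfw_1^B$ and $w_{2,k}=w_{2,k}^A+w_{2,k}^B$. It then carries out four steps.

\begin{enumerate}
\item Find the set of at most $th$ labels whose sum under $g$ is $\bfw_1$. Let $a_1,\dots,a_v$ be the distinct identifiers in this set, and let $T_i$ be the set of syndromes paired with $a_i$.
\item For each $i$, pick any $\bfs_i\in T_i$ and put $\bfe_{i,\bfs}=\cD_\ell(\bfs+\bfs_i)$ for all $\bfs\in T_i$.
\item Solve for $y_1,\dots,y_v\in\F_{2^d}$ the Vandermonde system
\begin{equation}\label{eq:vdm}
\sum_{i=1}^v a_i^k\,y_i=w_{2,k},\qquad 0\le k<v.
\end{equation}
\item Let $\bfc_i$ be the string with $H\bfc_i=\bfs_i$ and
\begin{equation}\label{eq:center}
\bar\bfc_i=\frac{y_i+\sum_{\bfs\in T_i}b(\bfs)\,\bar\bfe_{i,\bfs}}{\sum_{\bfs\in T_i}b(\bfs)} .
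\end{equation}
Output $\cF=\{\bfc_i+\bfe_{i,\bfs}:1\le i\le v,\ \bfs\in T_i\}$.
\end{enumerate}

\begin{theorem}\label{th:correct}
If $g$ and $b$ have Properties~\ref{pr:g} and~\ref{pr:b}, and $(\cS^A,\cS^B)$ are $(t,h,\ell)$-sets with respect to $I$, then every step is well defined and the output is $\sd$.
\end{theorem}
\begin{proof}
Strings held by both hosts cancel in characteristic $2$, so $\bfw_1$ and the $w_{2,k}$ are the encoding of $\sd$.

Two strings of $\sd$ with the same label share a block. Their sum has weight at most $\ell$ and syndrome zero, so they are equal by \eqref{eq:dec}. Thus $\bfw_1$ is a sum over at most $th$ distinct labels, and by Property~\ref{pr:g} step 1) finds exactly these. In particular, there are $v\le t$ blocks, and $H$ maps the block $\cB_i$ with identifier $a_i$ bijectively onto $T_i$.

Let $\bfx_i$ be the element of $\cB_i$ with syndrome $\bfs_i$. If $\bfx\in\cB_i$ has syndrome $\bfs$, then $\bfx+\bfx_i$ has weight at most $\ell$ and syndrome $\bfs+\bfs_i$. By \eqref{eq:dec},
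\begin{equation}\label{eq:offset}
\bfx=\bfx_i+\bfe_{i,\bfs}.
\end{equation}

Grouping the terms of $w_{2,k}$ by block gives
\[
w_{2,k}=\sum_{i=1}^v a_i^k\sum_{\bfx\in\cB_i}b(H\bfx)\,\bar\bfx .
\]
The $a_i$ are distinct, so the inner sums are the only solution of \eqref{eq:vdm}. Substituting \eqref{eq:offset} into them, we get
\[
y_i=\Bigl(\sum_{\bfs\in T_i}b(\bfs)\Bigr)\bar\bfx_i+\sum_{\bfs\in T_i}b(\bfs)\,\bar\bfe_{i,\bfs}.
\]
Since $1\le|T_i|\le h$, the coefficient of $\bar\bfx_i$ is nonzero by Property~\ref{pr:b}, and \eqref{eq:center} gives $\bar\bfc_i=\bar\bfx_i$. Together with $H\bfc_i=H\bfx_i$ this yields $\bfc_i=\bfx_i$. By \eqref{eq:offset}, $\cF=\cB_1\cup\dots\cup\cB_v$.
\end{proof}

With the choices in Claim~\ref{cl:size} for $q=2$, steps 1) and 2) make at most $th+1$ calls to the BCH decoder, and the remaining work is field arithmetic and linear algebra of polynomial size. This completes the proof of Theorem~\ref{th:main}.

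Theorem~\ref{th:correct} also contains the $q$-ary one-block result \cite[Theorem~4]{GF18}, under its own hypotheses and with the same length $u+(n-r)\lg q$. Take $t=1$, $I=\emptyset$, and $d=(n-r)\kappa$. Let $g$ list the columns of a $u\times q^r$ parity check matrix of a binary code of distance $2h+1$, and let $b$ be the $B_h$ sequence assumed there.

\section{Conclusion}\label{sec:conclude}

When blocks carry identifiers in known coordinates, passing from one block to $t$ blocks takes only a Vandermonde system. This gives a short proof of the reconciliation theorem of Gabrys and Farnoud, with fewer assumptions and with a message length linear in $t$. The identifiers are essential to our argument, since the weight $(\bfx_I)^k$ must be constant on a block. We do not address the problem, posed in \cite{GF18}, of constructing schemes for $t>1$ without them.

\appendix[Decoding the Original Message]

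The encoder above differs from that of \cite[Section~V-A]{GF18}. Here we show that the original message can be decoded in the same four steps. Let $q=2$ and $\bar I=[n]\setminus I$. That encoder is built from the following objects, where $\F_Q\subseteq\F_{2^{n-|I|}}$:
\begin{itemize}
\item a map $M:\F_2^n\to[N]$ that is injective on each block, and a map $E$ with $E(M(\bfx),M(\bfy))=\bfx+\bfy$ for $\bfx,\bfy$ in one block;
\item a map $f:\F_2^{|I|}\to\F_Q$ whose values on any $2t$ or fewer identifiers are linearly independent over $\F_2$;
\item elements $\gamma_1,\dots,\gamma_N\in\F_{2^{n-|I|}}$, of which we only need that they form a $B_h$ sequence.
\end{itemize}
After the two messages are added, Host $B$ has the syndrome, under a code of distance $2th+1$, of the vector in $\F_Q^N$ whose $m$th entry is the sum of $f(\bfx_I)$ over the $\bfx\in\sd$ with $M(\bfx)=m$. It also has the $t^2$ elements
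\[
W_{j,k}=\sum_{\bfx\in\sd}\gamma_{M(\bfx)}^{2^j}\,f(\bfx_I)^{2^k}\,\bfx_{\bar I},\qquad 0\le j,k<t.
\]

The vector has weight at most $th$, so the syndrome determines it. Each entry is a sum of $f$ over at most $t$ distinct identifiers, and so determines those identifiers. This gives the pairs $(\bfx_I,M(\bfx))$ for $\bfx\in\sd$, as in step 1). The map $E$ then gives the offsets from a chosen element $\bfx_i$ of each block $\cB_i$, as in step 2). For step 3), write
\[
W_{0,k}=\sum_{i=1}^v f(a_i)^{2^k}y_i,\qquad y_i=\sum_{\bfx\in\cB_i}\gamma_{M(\bfx)}\,\bfx_{\bar I}.
\]
The matrix $(f(a_i)^{2^k})_{0\le k<v,\,1\le i\le v}$ is a Moore matrix, and it is invertible. Indeed, a dependence among its rows would give a nonzero additive polynomial of degree at most $2^{v-1}$ that vanishes on all $2^v$ elements of the $\F_2$-span of the $f(a_i)$. Hence the $y_i$ are determined. As in step 4), removing the offsets and dividing by $\sum_{\bfx\in\cB_i}\gamma_{M(\bfx)}\ne0$ gives $(\bfx_i)_{\bar I}$. Since $(\bfx_i)_I=a_i$, the whole block is known. The $t^2-t$ elements $W_{j,k}$ with $j\ge1$ are never used.

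This argument replaces the rank-metric step of the original decoder rather than justifying it. That step rests on \cite[Property~4]{GF18}, which asserts that $t$ checks determine a vector of rank at most $t$ on any given set of at most $th$ positions. As stated, the assertion is too strong: for $t=1$, $h=2$, and $s\ne0$, the vectors $(s/\gamma_1,0)$ and $(0,s/\gamma_2)$ both have rank one and syndrome $s$ under $(\gamma_1\ \gamma_2)$. The argument above shows that the original message nevertheless determines $\sd$.

\end{document}
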